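\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{question}{Question}

\newcommand{\E}{\mathbb{E}}
\newcommand{\rwc}{\mathcal{R}}
\newcommand{\piref}{\pi_{\mathrm{ref}}}
\newcommand{\daln}{d_{\mathrm{ALN}}}
\newcommand{\err}{\operatorname{err}}

\title{A short proof that the alignment dimension\\ characterizes alignment learnability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In inference-time alignment, a learner must pick a good response among $k$ candidates drawn from a reference policy.
Hanneke, Wang and Xu proved that a class of binary rewards is learnable in this model exactly when its alignment dimension is finite.
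Their proof combines the PAC theorem for partial concept classes with a tournament.
We give a short proof that uses no theorem of learning theory.
Our learner keeps the part of the training sample that minimizes a penalized count of shattered sets.
Inclusion--exclusion shows that the acceptance sets it then finds plausible are nested, so one response serves all the nonempty ones.
Symmetry shows that the true acceptance set is rarely missing from this chain.
An optional majority vote also improves the dependence of their sample bound on $k$ from quadratic to logarithmic.
\end{abstract}

\section{Introduction}
A generative model that produces a good response with modest probability can be made reliable by sampling several responses and selecting one.
When the reward is unknown, the selection rule has to be learned.
Hanneke, Wang and Xu \cite{HWX26} gave a PAC formulation of this task, introduced the alignment dimension, and proved that its finiteness is necessary and sufficient for learnability.

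Most of the work in their sufficiency proof is done by the PAC theorem for partial concept classes \cite{AHHM21}.
That theorem rests on the density bound and orientation of one-inclusion graphs \cite{HLW94}, on boosting, and on generalization bounds for sample compression.
To apply it, \cite{HWX26} reduce slates of responses to pairs, control the number of informative pairs by a Chernoff bound, and return to slates through a tournament and a union bound.
For the qualitative statement, Markov's inequality could replace boosting and compression, but the one-inclusion graph, the reduction and the tournament would remain.
This suggests the following question.

\begin{question}\label{q:main}
Can a good selection rule be obtained directly from the definition of the alignment dimension?
\end{question}

We show that it can.
Measure a set of rewards by the number of sets it shatters among the observed responses.
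Call a candidate acceptance set for the test slate \emph{heavy} if assuming it preserves more than half of this number.
The proof consists of two observations.
(i) Heavy sets are nested, so a single choice is correct for all the nonempty ones.
(ii) Suppose the learner pays a unit price for every training label it uses, and gains more than one unit whenever the number is halved.
Then few labels are worth their price, and the true acceptance set fails to be heavy only if the test label would have been one of them.

The learner is deterministic and acts on whole slates.
Its analysis needs only inclusion--exclusion for two sets, the symmetry of an i.i.d.\ sample, and Markov's inequality.
For necessity we keep the hard instance of \cite{HWX26} and shorten its analysis to one union bound.
Section~\ref{sec:proof} contains the complete proof of both directions.

\section{Preliminaries}
The model and both definitions are those of \cite{HWX26}.
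Fix a nonempty class $\rwc\subseteq\{0,1\}^{\mathcal X\times\mathcal Y}$ of rewards on prompts $\mathcal X$ and responses $\mathcal Y$.
A \emph{slate} is a tuple $z=(x,y^{(1)},\ldots,y^{(k)})$, and its \emph{acceptance set} under $r$ is
\[
A_r(z)=\{j\in[k]: r(x,y^{(j)})=1\}.
\]
A prompt distribution $\mathcal D_X$ and a policy $\piref$ define a law $\mathcal D_k$ on slates: draw $X\sim\mathcal D_X$, then $k$ independent responses from $\piref(\cdot|X)$.
They have \emph{coverage $\gamma$} for a target $r^*\in\rwc$ if $\piref(\{y:r^*(x,y)=1\}\,|\,x)\ge\gamma$ for $\mathcal D_X$-almost all $x$.
In that case
\begin{equation}\label{eq:coverage}
\Pr_{Z\sim\mathcal D_k}[A_{r^*}(Z)=\emptyset]\le(1-\gamma)^k\le e^{-\gamma k}.
\end{equation}
The learner receives $S_m=((Z_i,A_{r^*}(Z_i)))_{i\in[m]}$, with the $Z_i$ drawn independently from $\mathcal D_k$.
It may randomize and may sample from $\piref$; our learners do neither.
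It returns a map $\hat i_m$ from slates to $[k]$, whose error is
\[
\err(\hat i_m)=\Pr_{Z\sim\mathcal D_k}[\hat i_m(Z)\notin A_{r^*}(Z)].
\]
As is implicit in \cite{HWX26}, the events we consider are taken to be measurable.

\begin{definition}[\textbf{Alignment learnability}]\label{def:learn}
The class $\rwc$ is \underline{alignment learnable} if one learner has the following property.
For all $\gamma,\epsilon,\delta\in(0,1)$ there is a finite $k(\gamma,\epsilon,\delta)$, and for each $k\ge k(\gamma,\epsilon,\delta)$ a finite $m(k,\epsilon,\delta)$, such that
$\Pr[\err(\hat i_m)\le\epsilon]\ge1-\delta$
for all $m\ge m(k,\epsilon,\delta)$, all $r^*\in\rwc$, and all $\mathcal D_X,\piref$ with coverage $\gamma$.
\end{definition}

\subsection{Main results}

\begin{definition}[\textbf{Alignment dimension}]
A subclass $V\subseteq\rwc$ \underline{shatters} a set of triples $\{(x_i,y_i^{(0)},y_i^{(1)}):i\in[N]\}$ if for each $b\in\{0,1\}^N$ some $r_b\in V$ satisfies
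\[
r_b(x_i,y_i^{(c)})=\mathbf 1[c=b_i]\qquad\text{for all } i\in[N],\ c\in\{0,1\}.
\]
Prompts may repeat, and the empty set is shattered exactly when $V\neq\emptyset$.
The \underline{alignment dimension} $\daln(\rwc)$ is the supremum of the sizes of the sets shattered by $\rwc$.
\end{definition}

Our answer to Question~\ref{q:main} is a new proof of the following characterization.

\begin{theorem}[\cite{HWX26}]\label{thm:main}
A reward class is alignment learnable exactly when its alignment dimension is finite.
\end{theorem}

The simpler proof costs nothing in sample complexity.
The next bound follows from the same two lemmas.
It is not used in the proof of Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:rate}
Let $d=\daln(\rwc)<\infty$.
There is a deterministic learner such that, for all $k,m\ge1$, all $\gamma,\delta\in(0,1)$ and every instance with coverage $\gamma$, with probability at least $1-\delta$,
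\[
\err(\hat i_m)\le e^{-\gamma k}+\frac{32\,d\ln((m+1)k^2)+16\ln(1/\delta)}{m}.
\]
\end{theorem}

Write $\bar d=\max\{d,1\}$. For $k\ge\gamma^{-1}\ln(2/\epsilon)$, error $\epsilon$ is therefore reached with
\[
m=O\left(\frac1\epsilon\left(\bar d\ln\frac{2\bar dk}{\epsilon}+\ln\frac1\delta\right)\right)
\]
examples. The bound in \cite[Theorem~2]{HWX26} is $O\big(\frac{k^2}{\epsilon}(\bar d\ln^2\frac{\bar dk}{\epsilon}+\ln\frac1\delta)\big)$.

\section{Related works}

\paragraph{Alignment with unknown rewards.}
Theorem~\ref{thm:main}, the insight that only opposite preferences on a pair of responses matter, and the hard instance of Section~\ref{sec:lower} are all due to \cite{HWX26}.
A later preprint \cite{AMPB26} studies training data with one labeled response per prompt.
It also relies on sample compression for partial classes and on a tournament.

\paragraph{Counting shattered sets.}
The inequality in the proof of Lemma~\ref{lem:chain} is the induction step in the standard proof of Pajor's form of the Sauer--Shelah lemma \cite{Paj85}.
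Alon, Hanneke, Holzman and Moran \cite{AHHM21} used the number of shattered sets as the potential of a halving algorithm (cf.\ \cite{Lit88}) in order to disambiguate partial classes.
We take this potential from them; their PAC theorem is proved by the different route described above.
A similar count is used for list learning in \cite{Pab26}.

\paragraph{Learning with multiple correct answers.}
The closest work in method is that of Hanneke, Mansouri, Pour, Shaeiri and Wang \cite{HMPSW26}.
They consider $k$ labels, of which at most $\ell$ are correct at each input.
By a counting argument they obtain a rule that makes $O_\ell(d'\log(nk))$ mistakes on a known pool of $n$ inputs, and they convert it into a PAC learner.
Here $d'$ is a generalized Natarajan dimension, defined through families of label sets with empty intersection.

Their Theorem~A gives another route to sufficiency in Theorem~\ref{thm:main}.
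One treats slates as inputs, discards those with no good response, sets $\ell=k$, and checks that $d'\le\daln(\rwc)$.
We share with them the idea of counting on a finite pool, and differ in two respects.
(i) We prove that the heavy sets are nested.
Nestedness is checked on two sets at a time, so we need no larger conflicting families and no second dimension, and no constant depends on $\ell$.
(ii) We have no sequential prediction rule to convert into a batch learner.
One minimization takes the place of both steps.

\paragraph{Leave-one-out arguments.}
Lemma~\ref{lem:essential} is modeled on the bound of Vapnik and Chervonenkis in terms of essential support vectors (see \cite[Chapter~10]{Vap98}), with our cost function in place of the margin.
The concentration argument for Theorem~\ref{thm:rate} is that of Aden-Ali, Cherapanamjeri, Shetty and Zhivotovskiy \cite{ACSZ23}, and we reproduce it in the form we need.

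\section{Examples}
Two examples motivate the learner. The proofs do not depend on them.

\subsection{Dimension zero means nested acceptance sets}
\begin{example}
Let $\mathcal Y=\mathbb N$, and let $\rwc$ consist of the rewards $r(x,y)=\mathbf 1[y\le\theta(x)]$ for arbitrary $\theta:\mathcal X\to\mathbb N$ (cf.\ \cite[Example~2]{HWX26}).
\end{example}
The data say nothing about the threshold at a new prompt.
However, the possible acceptance sets of a slate are nested, so an index in the smallest nonempty one is good whenever any index is.
The same holds for every class of dimension zero, because two incomparable acceptance sets exhibit a shattered triple.
Lemma~\ref{lem:chain} extends this observation to every dimension.

\subsection{Ignoring labels can help}
\begin{example}
Let $\mathcal X$ be infinite and $\mathcal Y=\{1,2\}$.
Let $\rwc$ consist of the rewards that accept some response at every prompt and reject response $1$ at no more than one prompt (cf.\ \cite[Example~3]{HWX26}).
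\end{example}
Suppose the target accepts only response $1$ everywhere.
Take $n\ge2$ slates $(x_i,1,2)$ with distinct prompts, the last being the test slate, and count the shattered subsets of these $n$ triples.
If we impose all the training labels, the test labels $\{1\}$ and $\{2\}$ each leave one shattered set, the empty one, and we have a tie.
If we impose none, $\{1\}$ leaves $n$ of the $n+1$ shattered sets, while $\{2\}$ leaves one.
This suggests imposing a training label only when it reduces the count substantially.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}
Sections~\ref{sec:chain}--\ref{sec:upper} prove sufficiency and assume $d=\daln(\rwc)<\infty$.
Section~\ref{sec:lower} proves necessity.

\subsection{Heavy sets are nested}\label{sec:chain}
Let $n=m+1$, and fix slates $z_i=(x_i,y_i^{(1)},\ldots,y_i^{(k)})$ for $i\in[n]$.
The first $m$ are the training slates and $z_n$ is the test slate.
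For $V\subseteq\rwc$, let $s(V)$ be the number of subsets of
\[
P=\{(x_i,y_i^{(a)},y_i^{(b)}): i\in[n],\ 1\le a<b\le k\}
\]
that $V$ shatters.
A shattered set has at most $d$ elements, so every nonempty $V$ satisfies
\begin{equation}\label{eq:count}
1\le s(V)\le(|P|+1)^d\le(nk^2)^d .
\end{equation}
For $A\subseteq[k]$, put $V[A]=\{r\in V:A_r(z_n)=A\}$.
Call $A$ \emph{heavy for $V$} if $s(V[A])>s(V)/2$.

\begin{lemma}\label{lem:chain}
The sets that are heavy for $V$ form a chain under inclusion.
\end{lemma}
\begin{proof}
Let $A,B\subseteq[k]$ be incomparable.
Pick $a\in A\setminus B$ and $b\in B\setminus A$, where by symmetry $a<b$, and let $u=(x_n,y_n^{(a)},y_n^{(b)})\in P$.
On the two responses of $u$, every reward in $V[A]$ takes the values $(1,0)$ and every reward in $V[B]$ takes the values $(0,1)$.

Let $\mathcal F_A$ and $\mathcal F_B$ be the families of subsets of $P$ shattered by $V[A]$ and by $V[B]$.
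Each member of $\mathcal F_A\cup\mathcal F_B$ omits $u$ and is shattered by $V$.
If $T\in\mathcal F_A\cap\mathcal F_B$, then $V$ also shatters $T\cup\{u\}$.
Hence
\[
s(V)\ge|\mathcal F_A\cup\mathcal F_B|+|\mathcal F_A\cap\mathcal F_B|=s(V[A])+s(V[B]),
\]
so $A$ and $B$ are not both heavy.
\end{proof}

\subsection{The learning procedure}\label{sec:learner}
For $K\subseteq[n]$, define
\[
V_K=\{r\in\rwc: A_r(z_i)=A_{r^*}(z_i)\text{ for all }i\in K\},
\qquad
\operatorname{cost}(K)=|K|+2\ln s(V_K).
\]
Each $V_K$ contains $r^*$, so \eqref{eq:count} applies to it.
For $K\subseteq[m]$, both $V_K$ and $\operatorname{cost}(K)$ are determined by the training sample and the unlabeled test slate.

\begin{center}
\fbox{\parbox{0.93\linewidth}{
\textbf{Selection on the test slate $z_n$.}
\begin{enumerate}
\item Choose $\hat K$ of least cost among the subsets of $[m]$, breaking ties by any fixed rule.
\item Return the first index of the smallest nonempty set that is heavy for $V_{\hat K}$. If there is no such set, return $1$.
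\end{enumerate}}}
\end{center}

By Lemma~\ref{lem:chain}, the returned index lies in every nonempty heavy set.
The learner is therefore correct whenever $A_{r^*}(z_n)$ is nonempty and heavy.
For the analysis, call $i\in[n]$ \emph{essential} if it belongs to every set of least cost among the subsets of $[n]$.

\begin{lemma}\label{lem:essential}
At most $2d\ln(nk^2)$ indices are essential.
If $A_{r^*}(z_n)$ is not heavy for $V_{\hat K}$, then $n$ is essential.
\end{lemma}
\begin{proof}
Let $K\subseteq[n]$ have least cost.
It contains all essential indices, and \eqref{eq:count} gives
\[
|K|\le\operatorname{cost}(K)\le\operatorname{cost}(\emptyset)\le2d\ln(nk^2).
\]
Next, $V_{\hat K\cup\{n\}}=V_{\hat K}[A_{r^*}(z_n)]$. So if $A_{r^*}(z_n)$ is not heavy, then
\[
\operatorname{cost}(\hat K\cup\{n\})\le\operatorname{cost}(\hat K)+1-2\ln2<\operatorname{cost}(\hat K).
\]
Thus $\hat K\cup\{n\}$ is cheaper than every subset of $[m]$, and every set of least cost contains $n$.
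\end{proof}

\subsection{Upper bound}\label{sec:upper}
\begin{theorem}\label{thm:upper}
Under coverage $\gamma$, the learner of Section~\ref{sec:learner} has $\err(\hat i_m)\le\epsilon$ with probability at least $1-\delta$ whenever
\[
k\ge\frac1\gamma\ln\frac2\epsilon
\qquad\text{and}\qquad
\frac{2d\ln((m+1)k^2)}{m+1}\le\frac{\epsilon\delta}{2}.
\]
In particular, $\rwc$ is alignment learnable.
\end{theorem}
\begin{proof}
Draw the $n=m+1$ slates independently from $\mathcal D_k$, and let $\rho=\Pr[n\text{ is essential}\mid S_m]$.
By \eqref{eq:coverage} and the two lemmas,
\[
\err(\hat i_m)\le e^{-\gamma k}+\rho\le\epsilon/2+\rho.
\]
Permuting the slates leaves $P$ and $s$ unchanged and permutes the essential indices accordingly.
All $n$ indices are therefore equally likely to be essential, and Lemma~\ref{lem:essential} gives
$\E\rho\le 2d\ln(nk^2)/n\le\epsilon\delta/2$.
By Markov's inequality, $\Pr[\rho>\epsilon/2]\le\delta$.

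The learner does not depend on $\gamma,\epsilon,\delta$, and the condition on $m$ holds for all $m$ beyond a threshold depending only on $d,k,\epsilon,\delta$.
This is what Definition~\ref{def:learn} requires.
\end{proof}

\subsection{Lower bound}\label{sec:lower}
We use the instance of \cite{HWX26}.
Recording the triple from which each response was drawn removes the need to show that triples with a common prompt have disjoint responses.

\begin{theorem}\label{thm:lower}
No class of infinite alignment dimension is alignment learnable.
\end{theorem}
\begin{proof}
Suppose a learner meets Definition~\ref{def:learn} for $\gamma=1/2$ and $\epsilon=\delta=1/10$, with some $k,m\ge1$.
Its expected error is then at most $\epsilon+\delta=1/5$ on every instance with coverage $1/2$.

Take $N=2mk^2$ shattered triples $(x_i,y_i^{(0)},y_i^{(1)})$, with witnesses $r_b$ for $b\in\{0,1\}^N$.
Let the \emph{tag} $(I,C)$ be uniform on $[N]\times\{0,1\}$.
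Let $\mathcal D_X$ be the law of $x_I$, and let $\piref(\cdot|x)$ be the law of $y_I^{(C)}$ given $x_I=x$.
Since $r_b(x_I,y_I^{(C)})=\mathbf 1[C=b_I]$ and $C$ is independent of $I$, the coverage is $1/2$ for every target $r_b$.

Generate each slate by drawing $X\sim\mathcal D_X$, drawing $k$ independent tags conditioned on $x_I=X$, and reading off their responses.
Each tag is marginally uniform, and tags of different slates are independent.
So, with probability at least $1-mk\cdot k/N=1/2$, no index $I$ occurs both among the $mk$ training tags and among the $k$ test tags.

Let the target be $r_b$ for an independent uniform $b$.
Condition on all tags, on the learner's randomness (including that of its calls to $\piref$, which does not depend on $b$), and on the bits $b_i$ whose index occurs in training.
This fixes the selected test response and its tag $(I,C)$.
On the event above, $b_I$ is still uniform, so this response is rejected with probability $1/2$.
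The expected error, averaged over $b$, is thus at least $1/4>1/5$, a contradiction.
\end{proof}

Theorems~\ref{thm:upper} and~\ref{thm:lower} are the two directions of Theorem~\ref{thm:main}, whose proof is now complete.

\section{Proof of Theorem~\ref{thm:rate}}
We apply the suffix argument of \cite{ACSZ23}, together with the fact that a majority vote of chains is a chain.
Put $q=\lceil m/2\rceil$ and $M=2d\ln((m+1)k^2)$.
In this section $n$ ranges over $q+1,\ldots,2q$, so that $n\le m+1$.

For a test slate $z$, let $\mathcal C_n(z)$ be the chain of heavy sets that the procedure of Section~\ref{sec:learner} obtains from the first $n-1$ training examples.
Consider the sets that lie in more than $q/2$ of these $q$ chains.
Any two of them lie in a common chain, so they too form a chain.
The learner returns the first index of its smallest nonempty member, or $1$ if there is none.

Let $Z_{m+1}$ be a fresh slate.
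Let $L_n$ indicate that $n$ is essential for $(Z_1,\ldots,Z_n)$, and put
\[
\rho_n=\E[L_n\mid Z_1,\ldots,Z_{n-1}],\qquad L=\sum_nL_n,\qquad R=\sum_n\rho_n.
\]
By Lemma~\ref{lem:essential}, $\Pr_Z[A_{r^*}(Z)\notin\mathcal C_n(Z)]\le\rho_n$.
If the learner errs on $z$, then $A_{r^*}(z)$ is empty or is missing from at least $q/2$ of the chains.
By \eqref{eq:coverage} and Markov's inequality,
\begin{equation}\label{eq:vote}
\err(\hat i_m)\le e^{-\gamma k}+2R/q\le e^{-\gamma k}+4R/m.
\end{equation}

Let $\mathcal G_n$ be generated by the multiset $\{Z_1,\ldots,Z_n\}$ and the sequence $Z_{n+1},\ldots,Z_{2q}$.
It determines $L_j$ for every $j>n$.
Given $\mathcal G_n$, the first $n$ slates are in uniformly random order, so Lemma~\ref{lem:essential} gives $\E[L_n\mid\mathcal G_n]\le M/q$.
Hence $\E[e^{L_n}\mid\mathcal G_n]\le1+2M/q\le e^{2M/q}$.
Conditioning on $\mathcal G_{q+1},\mathcal G_{q+2},\ldots$ in turn yields $\E e^{L}\le e^{2M}$.

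Also, $\E[e^{-L_n}\mid Z_1,\ldots,Z_{n-1}]=1-(1-e^{-1})\rho_n\le e^{-\rho_n/2}$.
Applying this for $n=2q,2q-1,\ldots$ in turn yields $\E e^{R/2-L}\le1$.
By the Cauchy--Schwarz inequality,
\[
\E e^{R/4}\le\big(\E e^{R/2-L}\big)^{1/2}\big(\E e^{L}\big)^{1/2}\le e^{M}.
\]
So $R\le4(M+\ln(1/\delta))$ with probability at least $1-\delta$.
Substituting this in \eqref{eq:vote} proves the theorem. \qed

\section{Discussion}
The sufficiency proof uses the finiteness of the alignment dimension only in the count \eqref{eq:count}, and uses coverage only to ensure that the test slate contains a good response.
It also yields more than one good response.
A chain that contains $A_{r^*}(z)$ gives a ranking of the slate in which every good response precedes every bad one.
Our bounds on the probability of missing $A_{r^*}(z)$ hold for any distribution on slates, even when the responses within a slate are dependent.

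We make no claim of computational efficiency, nor that the logarithmic factor in Theorem~\ref{thm:rate} is optimal.
The exact sample complexity, which \cite{HWX26} ask for, is not determined here.

\section*{AI disclosure}
This paper, including its proofs, was written by Claude, an AI model.

\end{document}
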